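# The Minimax Rate for Bounded Polynomial Features in Samples with Irrelevant Data and Verification Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $n$ mixes measurements from a distribution $F$ with irrelevant measurements. An unknown mechanism verifies some of the measurements from $F$, and each observation has probability at least $\kappa$ of being verified. If nothing else is assumed, a feature $T(F)$ is identified only up to an interval. Lambert and Tierney (1997) showed how to estimate the interval when $T$ is linear.

This paper treats every feature that is the mean of a bounded function of a fixed number of independent draws from $F$, on any sample space. The nonparametric maximum likelihood estimator of the interval has expected error at most of order $\log(e/\kappa)/\sqrt{\kappa n}$, for all $n$ and $\kappa$. There is a quadratic feature for which no estimator has worst-case error of smaller order, whenever this rate is below one. For linear features the logarithm is absent. The proof rests on a new inequality for random sums of positive parts, few of which are nonzero. The inequality also gives a fully tolerant test for a large independent set in a dense graph, with a sample size that is optimal up to logarithmic factors.

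**Keywords** Partial Identification, Positive and Unlabeled Data, Property Testing, U-Statistic.

## 1 Background

An instrument that measures trace pollutants can sometimes confirm that a reading belongs to the compound of interest. An unconfirmed reading may belong to that compound or to another one, and the chance of confirmation varies with the reading. Lambert and Tierney (1997) modeled such data from the Love Canal study. They found all values of the mean that are compatible with the observable distribution, and estimated the resulting interval by nonparametric maximum likelihood. The same data structure occurs in learning from positive and unlabeled examples (Elkan and Noto, 2008), where the verified fraction can be tiny.

Their general question was how well a feature of the relevant distribution can be estimated from such a sample. Their answer covers linear features, which leaves out measures of spread and association and rank comparisons between regions. Horowitz and Manski (1995) and Dominitz and Sherman (2004) derive bounds in related contamination models, and Stoye (2010) studies bounds on spread.

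Nonlinear features raise a new difficulty. The maximum likelihood estimator (mle) searches over all ways of declaring unverified observations relevant. For a mean, the search reduces to choosing one threshold. For a nonlinear feature it can exploit accidental patterns among the observations, and a large pool of irrelevant data offers many such patterns.

The closest earlier results concern estimating the optimum of a dense constraint satisfaction problem from $n$ sampled variables. Alon, Fernandez de la Vega, Kannan and Karpinski (2003) and Rudelson and Vershynin (2007) obtained errors of roughly $n^{-1/4}$. The rate $n^{-1/2}$ was recently proved by Bender and Krauthgamer (2026) and He (2026) for maximum cuts, and by Bei and Wu (2026) for any fixed arity and alphabet. Thus a root-$n$ rate for a *fixed* verified fraction $\kappa$ is essentially known. Transferring those bounds to a feature of degree $m$, however, requires dividing by $\kappa^m$. They do not show how many verified observations are needed, or what the irrelevant ones cost. This paper determines both.

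Section 2 gives the model and Section 3 describes what is identified. Section 4 contains the matching upper and lower bounds. Section 5 gives two applications, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 The Statistical Model

The triples $(X_i,Y_i,C_i)$, $i=1,\dots,n$, are independent and identically distributed, with $X_i$ in an arbitrary measurable space $\mathcal X$. The hidden indicator $C_i$ equals one with probability $\pi$. If $C_i=1$, then $X_i\sim F$ and the verification indicator $Y_i$ is Bernoulli$(v(X_i))$. If $C_i=0$, then $X_i\sim G$ and $Y_i=0$. None of $F,G,v,\pi$ is restricted.

Write $p$ for the distribution of the observable pair $(X,Y)$. Its verified part and its marginal are
$$p_1(dx)=\pi v(x)F(dx),\qquad p_X=\pi F+(1-\pi)G .$$
For $0<\kappa\le1$, let $\mathcal P_\kappa$ be the set of $p$ with $p\{Y=1\}\ge\kappa$.

A *polynomial feature of degree $m$* is
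$$T(F)=\int K(x_1,\dots,x_m)\,F(dx_1)\cdots F(dx_m),$$
where the known kernel $K:\mathcal X^m\to[0,1]^d$ is measurable and, without loss of generality, symmetric. No smoothness is assumed. After rescaling, examples include Kendall's tau, Spearman's rho, and the variance and Gini mean difference of a bounded measurement.

We write $qf$ for $\int f\,dq$ and $a^+$ for $\max(a,0)$. The symbols $\lesssim$ and $\gtrsim$ hide only absolute constants.

## 3 Identifiability

Which distributions $F$ are compatible with $p$? The measure $\nu=\pi F$ lies between $p_1$ and $p_X$. Conversely, any nonzero $\nu$ between them arises from $\pi=\nu(\mathcal X)$, $v=dp_1/d\nu$ and $G\propto p_X-\nu$. The compatible distributions therefore form the convex set
$$\mathcal F(p)=\{\nu/\nu(\mathcal X):\ p_1\le\nu\le p_X,\ \nu\ne0\}.$$
When $d=1$, the set $T(\mathcal F(p))$ is an interval, because $T$ is continuous along line segments. Call its endpoints $T_L$ and $T_U$.

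For a function $h$ with values in $[0,1]$, let $U_p(h)=\sup\{Fh:F\in\mathcal F(p)\}$, and put
$$\psi_{h,c}(x,y)=y\{h(x)-c\}+(1-y)\{h(x)-c\}^+ .$$
The largest value of $\nu(h-c)$ over $p_1\le\nu\le p_X$ is $p\psi_{h,c}$. Hence, if $p_1\neq0$, then $U_p(h)$ is the unique root $c$ of $p\psi_{h,c}=0$. This is Theorem 1 of Lambert and Tierney (1997). Differentiating in $c$ gives
$$p\psi_{h,c}=\int_c^{U_p(h)}a_p(u)\,du,\qquad a_p(u)=p\{Y=1\text{ or }h(X)>u\}.\tag{1}$$

For example, let $X$ be uniform on $[0,1]$ and let $Y$ be an independent fair coin. The smallest compatible variance is $.0625$, attained by accepting the unverified values within $.25$ of the center. The largest is about $.1065$, attained by accepting those farther than about $.326$ from the center. Each extreme is a threshold rule for the squared distance from the mean of the extreme $F$ itself. For a general kernel, the function to be thresholded depends on $F$ through infinitely many parameters.

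## 4 Estimation

Let $\hat p$ be the empirical distribution and $n_1$ the number of verified observations. The mle of $T(\mathcal F(p))$ is $T(\mathcal F(\hat p))$. It consists of the values of $T$ at weighted empirical distributions in which verified observations have weight one and the others have any weights in $[0,1]$. When $d=1$, call its endpoints $\hat T_L$ and $\hat T_U$. Let $d_H$ denote Hausdorff distance in the maximum norm.

**Theorem 1** *For every polynomial feature with kernel $K:\mathcal X^m\to[0,1]^d$, every $n\ge1$, every $0<\kappa\le 1$ and every $p\in\mathcal P_\kappa$,*
$$E\,d_H\{T(\mathcal F(\hat p)),\,T(\mathcal F(p))\}\ \lesssim\ \frac{m\{m\log(e/\kappa)+\log d\}}{\sqrt{\kappa n}} .$$

The theorem concerns the joint identified set of $d$ features, which need not be convex. It therefore also covers Lipschitz functions of several features. The next result shows that the logarithm is not a defect of maximum likelihood.

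**Theorem 2** *There is a countable space $\mathcal X$ and a single kernel $K:\mathcal X^2\to[0,1]$ such that, for all $n\ge1$ and $0<\kappa\le1$, every estimator $\tilde T$ satisfies*
$$\sup_{p\in\mathcal P_\kappa}E|\tilde T-T_U(p)|\ \gtrsim\ \min\Big\{1,\frac{\log(e/\kappa)}{\sqrt{\kappa n}}\Big\}.$$

A quadratic feature is also a feature of any higher degree. So for each fixed $m\ge2$ the worst-case minimax rate is the one in Theorem 2, and the mle attains it without knowing $\kappa$.

The logarithm does not appear in the margin needed for a confidence interval, or in the error for a linear feature.

**Theorem 3** *Let $d=1$, $0<\alpha<1$ and $p\in\mathcal P_\kappa$.*

*(a) With probability at least $1-\alpha$, the interval $[\hat T_L-r,\hat T_U+r]$ contains $[T_L,T_U]$, where*
$$r=r(n_1)=m\sqrt{\frac{\log(2/\alpha)}{2n_1}}+\frac{m(m-1)}{2n_1},\qquad r(0)=\infty .$$

*(b) If $m=1$, then $E|\hat T_L-T_L|+E|\hat T_U-T_U|\lesssim(\kappa n)^{-1/2}$.*

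To prove Theorem 1, a minimax argument reduces the problem to estimating $U_p(h)$ uniformly over a data-dependent class of functions $h$. The essential step is the following inequality.

**Theorem 4** *Let $\rho$ be a probability measure on a finite set, and let $k_1,\dots,k_n$ be functions from that set to $[-1,1]$. Let $\varepsilon$ be uniform on $\{-1,1\}^n$. Let $\Gamma$ be a probability measure that depends on $\varepsilon$ in any way, subject to $\Gamma\le\Lambda\rho$ for a constant $\Lambda$, and put $h_i=\Gamma k_i$. If $0<N\le n$ and $\sum_iP(h_i>0)\le N$, then*
$$E\sum_{i=1}^n\varepsilon_ih_i^+\ \lesssim\ \sqrt N\,\log(e\Lambda n/N).$$

The contraction principle (Ledoux and Talagrand, 1991, Chapter 4) discards the positive parts and gives a bound proportional to $\sqrt n$. Chaining with covering numbers recovers $\sqrt N$, but introduces logarithmic factors that grow even when $n/N$ is fixed. Theorem 4 avoids both losses.

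The proof reveals information about $\Gamma$ in stages, and draws on several earlier ideas. Chaining by mutual information appears in Asadi, Abbe and Verdú (2018). The entropy-increment partitions are in the spirit of Tao (2006) and Eldan (2020). Telescoping a penalized maximum over scales follows van Handel (2018) and the Bayesian approach to majorizing measures of Zadik (2026). Here the weights in that maximum increase adaptively as coordinates are found to be positive, and a separate argument makes the rare large errors summable over all stages.

## 5 Two Examples

### 5.1 Comparing Two Regions

The Love Canal study asked whether concentrations were higher in one region than in another. A rank version of that question concerns the probability that a draw from $F$ exceeds a draw from a second distribution $F'$. This is $\iint K\,dF\,dF'$ with $K(x,x')=1\{x>x'\}$. The next result allows any bounded comparison, including comparisons of whole spectra.

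**Corollary 1** *Take independent samples of size $n$ from $p,p'\in\mathcal P_\kappa$, and let $K:\mathcal X^2\to[0,1]$ be measurable. The mle of each endpoint of*
$$\Big\{\iint K\,dF\,dF':\ F\in\mathcal F(p),\ F'\in\mathcal F(p')\Big\}$$
*has expected error $\lesssim\log(e/\kappa)/\sqrt{\kappa n}$.*

### 5.2 Testing for a Large Independent Set

Consider a simple graph with vertex set $\mathcal V$, and suppose $\kappa|\mathcal V|$ is an integer. Its distance from having an independent set of that size is
$$\operatorname{dist}=\min\{e(S)/|\mathcal V|^2:\ |S|=\kappa|\mathcal V|\},$$
where $e(S)$ counts the edges inside $S$. A test sees only the edges among $n$ random vertices.

Blais and Seth (2023) distinguish $\operatorname{dist}=0$ from $\operatorname{dist}\ge\epsilon$ using $\kappa^3/\epsilon^2$ vertices, up to powers of $\log(1/\epsilon)$. This is optimal up to logarithmic factors (Feige, Langberg and Schechtman, 2004). Seth (2025) relaxes the first hypothesis to $\operatorname{dist}\le \epsilon/\{c\log^4(1/\epsilon)\}$ and raises the *fully tolerant* case, in which the two thresholds are arbitrary. The general tests of Fiat and Ron (2021) handle that case with a much larger polynomial sample size.

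**Corollary 2** *From the edges among $n$ vertices drawn uniformly with replacement, $\operatorname{dist}$ can be estimated with expected error $\lesssim\kappa^{3/2}\log(e/\kappa)/\sqrt n$. Hence, for any $0\le\epsilon_1<\epsilon_2\le\kappa^2/2$, a sample of*
$$O\Big(\frac{\kappa^3\log^2(e/\kappa)}{(\epsilon_2-\epsilon_1)^2}\Big)$$
*vertices distinguishes $\operatorname{dist}\le\epsilon_1$ from $\operatorname{dist}\ge\epsilon_2$ with probability at least $2/3$.*

Even for $\epsilon_1=0$, the bound has no factor $\log(1/\epsilon_2)$. Taking complements gives the same result for cliques.

## 6 Discussion

For bounded polynomial features of a fixed degree $m\geq2$, a sample with unverified data is worth, in the worst case, about $\kappa n/\log^2(e/\kappa)$ clean observations. Uniformly consistent estimation of the identified intervals is possible exactly when this quantity tends to infinity. Irrelevant observations can therefore outnumber the verified ones by any polynomial factor without defeating the mle. Theorem 3 shows that the extra logarithmic error is in the conservative direction: it makes the estimated interval too wide.

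The lower bound is a worst case over features, and a particular feature may be easier. We have not optimized the dependence on $m$ and $d$, and we do not claim that the logarithm in Corollary 2 is necessary. Unbounded kernels and restrictions on $v$ are not covered. Finally, computing the mle generally requires a nonconvex optimization over a cube, for which we offer no efficient algorithm.

## APPENDIX: PROOFS OF THEOREMS

The proof of Theorem 1 uses Theorem 4, which is proved below without reference to the other results.

We begin with a lemma. Let $\mathcal X$ be finite and fix kernels $K_1,\dots,K_{d'}:\mathcal X^m\to[0,1]$. For a measure $\sigma$ on $\mathcal X$, let $\mathcal H(\sigma)$ be the compact convex set of functions
$$h(x)=\sum_{l,z}K_l(x,z)\,\Gamma(l,z),$$
where $\Gamma$ is a probability measure on $\{1,\dots,d'\}\times\mathcal X^{m-1}$ with $\Gamma(l,z)\le\sigma^{m-1}(z)$.

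**Lemma 1** *Let $\omega$ be a nonrandom measure of mass at most two. Put $\sigma=(\omega+2\hat p_X)/\kappa$ and $\ell=m\log(e/\kappa)+\log d'$.*

*(a) If $p\in\mathcal P_\kappa$, then*
$$E\Big[1\{n_1>0\}\sup_{h\in\mathcal H(\sigma)}|U_{\hat p}(h)-U_p(h)|\Big]\lesssim\ell/\sqrt{\kappa n}.$$

*(b) Let $W_q(h)$ be the maximum of $Fh$ over probability measures $F\le q_X/\kappa$. For any $p$,*
$$E\sup_{h\in\mathcal H(\sigma)}|W_{\hat p}(h)-W_p(h)|\lesssim\ell/\sqrt{\kappa n}.$$

**Proof** For a given $h$, write $a=a_p+a_{\hat p}$, which is nonincreasing. For $j\ge1$ define
$$Z_j=\sup\{|(\hat p-p)\psi_{h,c}|:\ h\in\mathcal H(\sigma),\ 0\le c\le1,\ a(c)\le2^j\kappa\},$$
with an empty supremum equal to zero. We first show that, for any $p$,
$$EZ_j\lesssim\ell\sqrt{2^j\kappa/n}.\tag{2}$$

Write $\psi_{h,c}=(h-c)^+-\{y(c-h)\}^+$. Both terms vanish outside $\{y=1\text{ or }h>c\}$. Each is the positive part of an integral with respect to $\Gamma\otimes\text{Bernoulli}(c)$. The integrands are $K_l(x,z)-u$ and $y\{u-K_l(x,z)\}$, where $u\in\{0,1\}$ is the Bernoulli variable. The zero function has both forms, with $c=1$ and $c=0$ respectively. It therefore suffices to bound $\pm E(\hat p-p)f_O$, where $f_O$ has one fixed form, is chosen from the sample $O=(O_1,\dots,O_n)$, and satisfies $(p+\hat p)\{f_O>0\}\le2^j\kappa$.

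Let $O'$ be an independent sample with empirical distribution $\hat p'$. Form $O^\varepsilon$ by replacing $O_i$ with $O_i'$ whenever $\varepsilon_i=-1$. By exchangeability,
$$nE(\hat p-p)f_O=E\sum_i\varepsilon_i\{f_{O^\varepsilon}(O_i)-f_{O^\varepsilon}(O_i')\}.$$
The expected number of positive values among these $2n$ evaluations is at most $2^j\kappa n$.

Condition on $O$ and $O'$. For every $\varepsilon$, the measure $\sigma$ belonging to $O^\varepsilon$ is dominated by $(\omega+2\hat p_X+2\hat p_X')/\kappa$, which has mass at most $6/\kappa$. So Theorem 4 applies to each of the two sums, with either sign, and with $\Lambda=2d'(6/\kappa)^{m-1}$. Take $N$ to be the larger of $\kappa n$ and the conditional expected number of positive terms in the sum. Then $\log(e\Lambda n/N)\lesssim\ell$, and Jensen's inequality for $\sqrt N$ gives (2).

Both parts of the lemma now follow if the difference in question is at most
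$$8\sum_{j\ge1}Z_j/(2^j\kappa).\tag{3}$$

For (a), fix $h$ and label $p,\hat p$ as $q,q'$ so that $U_q(h)\le U_{q'}(h)$. Because $a\ge\kappa$, the interval between these two values is partitioned into intervals $I_j$, $j\ge1$, on which $2^{j-1}\kappa\le a<2^j\kappa$. If $I_j$ has midpoint $c$ and length $2\delta>0$, then (1) and the monotonicity of $a_q$ give
$$Z_j\ge(q'-q)\psi_{h,c}\ge\int_c^{c+\delta}a_{q'}+\int_{c-\delta}^ca_q\ge\int_c^{c+\delta}a\ge\delta2^{j-1}\kappa .$$
Summing the lengths gives (3).

For (b), set $Y\equiv0$ and let $q,q'$ be $p,\hat p$ in either order. Filling the largest values of $h$ first shows that
$$W_q(h)=\min_c\{c+q(h-c)^+/\kappa\},$$
with the minimum attained at some $c_0\in[0,1]$ for which $a_q(c_0)\le\kappa$. Let $c_1$ be the smallest $c\ge c_0$ with $a(c)<4\kappa$. Then
$$W_{q'}(h)\le c_1+q'(h-c_1)^+/\kappa\le W_q(h)+(c_1-c_0)+Z_2/\kappa .$$
Partition $[c_0,c_1)$ into intervals $I_j$, $j\ge3$, as before. On $I_j$, the function $c\mapsto(q'-q)(h-c)^+$ is bounded in absolute value by $Z_j$ and decreases at rate $a-2a_q\ge2^{j-2}\kappa$. So $I_j$ has length at most $8Z_j/(2^j\kappa)$, which gives (3). ∎

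**Proof of Theorem 1** We may assume that $\mathcal X$ is finite. To see this, approximate $K$ by kernels with values in $[0,1]^d$ that are constant on products of cells of a finite partition. The approximation can be made in $L^1$ simultaneously under $p_X^m$ and under the finitely many laws of $(X_{i_1},\dots,X_{i_m})$. Since $F\le p_X/\kappa$ on $\mathcal F(p)$, the features converge uniformly on $\mathcal F(p)$. For fixed $n$, their largest difference on $\mathcal F(\hat p)$ also tends to zero in mean. For a step kernel, replacing each observation by its cell changes neither set of feature values.

Let the list in Lemma 1 consist of the $d$ coordinates of $K$ and their complements $1-K_l$, and take $\omega=p_X$. The event $n_1<\kappa n/2$ has probability at most $e^{-\kappa n/8}\lesssim(\kappa n)^{-1/2}$. Outside that event, every member of $\mathcal F(p)\cup\mathcal F(\hat p)$ is dominated by $\sigma$.

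For two such distributions $A$ and $B$, telescoping gives
$$T_l(A)-T_l(B)=m(A-B)h,\qquad h(x)=\frac1m\sum_{r=0}^{m-1}\int K_l(x,\cdot)\,d(A^r\otimes B^{m-1-r}),$$
and $h\in\mathcal H(\sigma)$. Because the list includes complements,
$$\|T(A)-T(B)\|_\infty\le m\max_{h\in\mathcal H(\sigma)}(A-B)h .$$
For $A\in\mathcal F(\hat p)$, the minimax theorem now yields
$$\min_{B\in\mathcal F(p)}\|T(A)-T(B)\|_\infty\le m\max_h\min_B\,(A-B)h\le m\max_h\{U_{\hat p}(h)-U_p(h)\}.\tag{4}$$
The same holds with $p$ and $\hat p$ exchanged. Apply Lemma 1(a). ∎

**Proof of Theorem 2** We construct a kernel with values in $[-1,1]$; replacing it by $(1+K)/2$ only halves the bound. The space contains two points $o,o^*$ and a separate block for each integer $L\ge12$. With $J=41L$ and $M=2^{\lfloor L/2\rfloor}$, the block consists of $J$ groups of $M$ *cells*, together with all sign vectors $\xi$ indexed by these cells. Put $K(x,\xi)=K(\xi,x)=\xi_x$ for a cell and a sign vector in the same block. Put $K(o^*,o^*)=1$, and $K=0$ otherwise.

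It suffices to find a null distribution and a family of alternatives in $\mathcal P_\kappa$ with two properties. First, $T_U$ is larger under every alternative by at least $\Delta$, where $\Delta$ has the claimed order. Second, the $\chi^2$ divergence of a mixture of the alternative sample laws from the null sample law is at most one. The total variation distance is then at most $1/2$, so any estimator errs by $\Delta/2$ with probability at least $1/4$ under one of the distributions.

Suppose first that $\kappa$ exceeds an absolute constant. Put masses $\kappa\theta$, $\kappa(1-\theta)$ and $1-\kappa$ at $(o^*,1)$, $(o,1)$ and $(o,0)$. Then $T_U=\theta^2$. Compare $\theta=1/2$ with $\theta=1/2+\delta$, where $\delta=\min\{1,(\kappa n)^{-1/2}\}/4$. The gap is at least $\delta$, and the divergence is $(1+4\kappa\delta^2)^n-1\le1$.

Now let $2^{-L-2}<\kappa\le2^{-L-1}$, with $L$ larger than an absolute constant. For $0\le u\le1$, define $p_u$ as follows. It has verified mass $\kappa$ at $o$, unverified mass $u\kappa/L$ at each cell of block $L$, and unverified mass $1/2$ spread uniformly over the sign vectors of that block. The remaining mass, which is at least $1/4$, is unverified and sits at $o$. Let $V(u)=T_U(p_u)$.

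Accepting unverified mass at $o$ only lowers a positive value of $T$, so we ignore that option. If mass $A$ is accepted from the cells and mass $B$ from the sign vectors, then
$$T=\frac{2ABr}{(\kappa+A+B)^2},$$
where $r$ is the average of $\xi_x$ under the two normalized selections. Clearly $V(0)=0$. Also $V(1)\ge2/9$: accept $L$ cells, and mass $\kappa$ from the sign vectors that equal one on all of them.

Consider any selection under $p_u$ with $T>1/9$. Then $A,B>\kappa/18$ and $r>2/9$. Under uniform signs, the weighted average of $\xi_x$ over the accepted cells is subgaussian with variance parameter at most $u\kappa/(LA)$. The normalized selection of sign vectors has density at most $9/\kappa\le e^L$ with respect to the uniform law. The entropy variational inequality therefore gives $r^2\le2u\kappa/A$. Hence
$$A\le41u\kappa\qquad\text{and}\qquad u>1/738.\tag{5}$$
For fixed $A$ and a fixed selection of sign vectors, $T$ is linear in the cell weights. Filling the best cells first does not lower $T$, and by (5) it uses at most $J$ cells.

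Let $1/\delta=\lceil\max\{1476,\,100\sqrt{\kappa n}/L\}\rceil$. The function $\max(V,1/9)$ increases by at least $1/9$ from $0$ to $1$. So some $u\in\{0,\delta,\dots,1-\delta\}$ satisfies
$$V(u+\delta)\ge\max\{V(u),1/9\}+\delta/9 .$$
By (5) applied at $u+\delta$, we have $u\ge1/1476$.

Take $p_u$ as the null. For $\theta\in\{1,\dots,M\}^J$, form an alternative by moving unverified mass $\delta\kappa/L$ from $o$ to cell $\theta_g$ of each group $g$. An optimal selection under $p_{u+\delta}$ can be taken to use at most $J$ cells. Permuting the cells and the coordinates of the sign vectors makes it feasible under the alternative. So every alternative has $T_U\ge V(u)+\delta/9$.

Mix uniformly over $\theta$. The number $S$ of coordinates at which two independent choices of $\theta$ agree is binomial$(J,1/M)$, and
$$1+\chi^2\le E\exp\Big\{\frac{n\kappa\delta^2}{uL}S+4n(41\kappa\delta)^2\Big\}.$$
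Since $n\kappa\delta^2\le10^{-4}L^2$, the coefficient of $S$ is at most $.15L$, which is at most $\frac12\log M$ for large $L$. Thus
$$1+\chi^2\le\exp(J/\sqrt M+\kappa L^2)\le2$$
for large $L$. Finally, $\delta\gtrsim\min\{1,\log(e/\kappa)/\sqrt{\kappa n}\}$. ∎

**Proof of Theorem 3** Fix $F\in\mathcal F(p)$ and generate the data from a model with this $F$. Given the indicators $C_i$, the $S=\sum_i C_i\ge n_1$ relevant observations are a random sample from $F$. If $S>0$, their empirical distribution $F_S$ belongs to $\mathcal F(\hat p)$. The conditional bias of $T(F_S)$ is at most $m(m-1)/(2S)$, and changing one observation changes $T(F_S)$ by at most $m/S$. The bounded differences inequality (McDiarmid, 1989) and $r(S)\le r(n_1)$ give
$$P\{T(F)>\hat T_U+r(n_1)\}\le\alpha/2 .$$
Let $T(F)$ increase to $T_U$, and argue symmetrically for $T_L$. This proves (a).

When $m=1$, the same construction gives $E(T_U-\hat T_U)^+\lesssim(\kappa n)^{-1/2}$. For the other direction, let $c=T_U+\delta\le1$. The event $\hat T_U>c$ implies $\hat p\psi_{K,c}>0$. By (1), $\psi_{K,c}$ has mean at most $-\delta a_p(c)$, and its variance is at most $a_p(c)$. Chebyshev's inequality bounds the probability of the event by $1/(n\kappa\delta^2)$. Integrate the smaller of this bound and one over $\delta$, and repeat with $1-K$. ∎

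**Proof of Theorem 4** We may assume that $\rho$ has full support. Put
$$\ell=\log(e\Lambda n/N),\qquad b^2=32\ell,\qquad t_s=2^s\quad(s\ge0).$$
Write $\mathrm{KL}$ for relative entropy and $H$ for Shannon entropy. We construct a filtration $\mathcal S_s$, with $\mathcal S_0$ trivial, and use the subscript $s$ for conditioning on $\mathcal S_s$. Let $I_s$ be the mutual information between $\varepsilon$ and $\mathcal S_s$, and let $R_s=\sum_iE\operatorname{var}_s(h_i^+)$. The aim is to show that
$$\sum_{s\ge0}I_{s+1}/t_s\lesssim\ell,\qquad\sum_{s\ge0}t_sR_s\lesssim N\ell.\tag{6}$$

*Step 1: Partitions with subgaussian residuals.* For a partition $\mathcal Q$ of $\{-1,1\}^n$, put
$$\mathcal D(\mathcal Q)=E\,\mathrm{KL}\{E(\Gamma\mid\mathcal Q)\,\|\,\rho\}\in[0,\log\Lambda].$$
Let $\mathcal Q_0$ be trivial, and let $\mathcal Q_s$ maximize $t_s\mathcal D(\mathcal Q)-H(\mathcal Q)$ over the refinements of $\mathcal Q_{s-1}$. Comparing $\mathcal Q_s$ with $\mathcal Q_{s-1}$ and summing gives
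$$\sum_{s\ge1}\{H(\mathcal Q_s)-H(\mathcal Q_{s-1})\}/t_s\le\log\Lambda.\tag{7}$$

Let $s\ge1$ and $x>0$. In a cell $Q$ of $\mathcal Q_s$, suppose the event $\sqrt{t_s}\{h_i-E(h_i\mid Q)\}\ge x$ has conditional probability $q>0$. Splitting off this event raises $H$ by at most $P(Q)\,q\log(e/q)$. By the chain rule for relative entropy and Pinsker's inequality, it raises $t_s\mathcal D$ by at least $P(Q)\,qx^2/2$. Maximality forces $q\le e^{1-x^2/2}$. The lower tail is the same, so
$$P\{\sqrt{t_s}\,|h_i-E(h_i\mid\mathcal Q_s)|\ge x\}\le2e^{1-x^2/2}.\tag{8}$$

*Step 2: The filtration.* Set $w^0=0$. Given $\mathcal S_s$, define
$$A_s=\{i:\ P_r(h_i>0)\ge1/2\text{ for some }r\le s\},\qquad w_i^{s+1}=\frac1n+\frac{1\{i\in A_s\}}N .$$
Let $\mathcal S_{s+1}$ be generated by $\mathcal S_s$, the partition $\mathcal Q_{s+1}$, and the noisy observations
$$y_i^{s+1}=h_i+\frac{g_i^{s+1}}{t_{s+1}\sqrt{w_i^{s+1}}},\qquad i=1,\dots,n,$$
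where the $g_i^{s+1}$ are new independent standard normal variables. The weights are nondecreasing in $s$. By Doob's maximal inequality, $i$ ever enters $A_s$ with probability at most $2P(h_i>0)$. Therefore
$$E\sum_iw_i^\infty\le3.\tag{9}$$

*Step 3: Large residuals are summable.* Given $\mathcal S_s$, let $h'$ be a conditionally independent copy of $h$. Put
$$D_{is}=\sqrt{t_s}(h_i-h_i'),\qquad\Psi(x)=\{(|x|-b)^+\}^2 .$$
We claim that
$$\sum_{s\ge0}\sum_iE\Psi(D_{is})\le82N.\tag{10}$$
The terms with $s=0$ vanish, because $b\ge2$. For $s\ge1$ and any $\mathcal S_s$-measurable $\tilde h_i$, convexity gives
$$E\Psi(D_{is})\le E\Psi\{2\sqrt{t_s}(h_i-\tilde h_i)\}.$$
We use two choices of $\tilde h$. The first is $E(h\mid\mathcal Q_s)$. Integrating (8) gives
$$E\Psi(D_{is})\le44e^{-b^2/8}.$$

For the second, consider the map $f\mapsto(\rho(k_if))_{i\le n}$ from $L^2(\rho)$ to $\mathbb R^n$. Write its squared singular values as $n\lambda_j$, so that $\sum_j\lambda_j\le1$. Let $\gamma_j$ be the coordinates of $d\Gamma/d\rho$ along the right singular vectors, so that $\sum_j\gamma_j^2\le\Lambda$. Put $\eta=N/(n\Lambda)$, and let $\Pi_s$ project onto the left singular vectors with $t_s\lambda_j\ge\eta$.

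Take $\tilde h=\Pi_sy^s$. Then $\sqrt{t_s}(h_i-\tilde h_i)=B_{is}+W_{is}$, where $B_{is}=\sqrt{t_s}(h-\Pi_sh)_i$. Given $\mathcal S_{s-1}$, the term $W_{is}$ is centered normal with variance at most $\sigma_{is}^2=n(\Pi_s)_{ii}/t_s$. Summing geometric series gives
$$\sum_{s\ge1}\sum_iB_{is}^2=n\sum_j\lambda_j\gamma_j^2\sum_{s\ge1:\,t_s\lambda_j<\eta}t_s\le2n\eta\Lambda=2N$$
and
$$\sum_{s\ge1}\sum_i\sigma_{is}^2=n\sum_j\ \sum_{s\ge1:\,t_s\lambda_j\ge\eta}t_s^{-1}\le2n/\eta .$$
Since $\Psi(2B+2W)\le8B^2+8W^4$, the two choices together show that
$$E\Psi(D_{is})\le8EB_{is}^2+\min\{24\sigma_{is}^4,\,44e^{-b^2/8}\}\le8EB_{is}^2+33\sigma_{is}^2e^{-b^2/16}.$$
As $e^{-b^2/16}\le\eta N/n$, summation proves (10).

*Step 4: Weighted variances are summable.* Fix $\Gamma$ for the moment. For another probability measure $\Gamma'$, put $\Delta_i=(\Gamma'-\Gamma)k_i$. For $t>0$, weights $w\ge0$ and a standard normal vector $g$, let
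$$J(\Gamma')=\sum_ig_i\sqrt{w_i}\,\Delta_i-\frac t2\sum_iw_i\Delta_i^2-\mathrm{KL}(\Gamma'\|\rho).$$
Let $\hat\Gamma$ be the unique maximizer, with errors $\hat\Delta_i$, and define
$$\Phi(t,w)=\mathrm{KL}(\Gamma\|\rho)+E_gJ(\hat\Gamma),\qquad\mathcal E(t,w)=E_g\sum_iw_i\hat\Delta_i^2 .$$
Taking $\Gamma'=\Gamma$ shows that $\Phi\ge0$. Also $\Phi(t,0)\le\log\Lambda$. Inserting the maximizer for $t$ into the objective for $t/2$ gives
$$\Phi(t/2,w)-\Phi(t,w)\ge t\,\mathcal E(t,w)/4.\tag{11}$$

Next, if $w'\ge w$ coordinatewise, then
$$\Phi(t,w')\le\Phi(t,w)+\tfrac12\sum_i(w_i'-w_i).\tag{12}$$
To prove this, represent the noise for $w'$ as $g_i\sqrt{w_i}+g_i'\sqrt{w_i'-w_i}$ with $g'$ independent of $g$. Drop the additional negative quadratic term, and put $\zeta=\sum_ig_i'\sqrt{w_i'-w_i}\,k_i$. Because $J$ is a concave quadratic minus a relative entropy, the first-order condition at $\hat\Gamma$ gives
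$$J(\Gamma')\le J(\hat\Gamma)-\mathrm{KL}(\Gamma'\|\hat\Gamma).$$
The entropy variational formula then yields
$$\max_{\Gamma'}\{J(\Gamma')+(\Gamma'-\Gamma)\zeta\}\le J(\hat\Gamma)+\log\hat\Gamma e^{\zeta}-\Gamma\zeta .$$
Average over $g'$. Jensen's inequality and $|k_i|\le1$ give (12).

Applying (11) and (12) along the sequence $(t_s,w^s)$ and telescoping gives, for every outcome,
$$\sum_{s\ge1}t_s\,\mathcal E(t_s,w^s)\le4\log\Lambda+2\sum_iw_i^\infty .$$
For $(t,w,g)=(t_s,w^s,g^s)$, the maximizer $\hat\Gamma$ minimizes
$$\frac{t_s}2\sum_iw_i^s(y_i^s-\Gamma'k_i)^2+\mathrm{KL}(\Gamma'\|\rho),$$
so it is $\mathcal S_s$-measurable. Its conditional mean squared errors are therefore at least the conditional variances of the $h_i$. Since $g^s$ is independent of $(\Gamma,w^s)$, taking expectations and using (9) gives
$$\sum_{s\ge1}t_sE\sum_iw_i^s\operatorname{var}_s(h_i)\le4\log\Lambda+6 .$$

We also need this bound with $w^{s+1}$ in place of $w^s$. Note that
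$$t_s\operatorname{var}_s(h_i)=\tfrac12E_sD_{is}^2\le b^2+E_s\Psi(D_{is}),$$
and that $0\le w_i^{s+1}-w_i^s\le2/N$. Hence (9) and (10) imply
$$V:=\sum_{s\ge0}t_sE\sum_iw_i^{s+1}\operatorname{var}_s(h_i)\le4\log\Lambda+6+3b^2+164\lesssim\ell.\tag{13}$$

*Step 5: The first bound in (6).* Given $\mathcal S_s$, compare the law of $y^{s+1}$ given $\varepsilon$ with the normal law that has the same covariance and mean $E_sh$. The chain rule for mutual information then gives
$$I_{s+1}-I_s\le\tfrac12t_{s+1}^2E\sum_iw_i^{s+1}\operatorname{var}_s(h_i)+H(\mathcal Q_{s+1})-H(\mathcal Q_s).$$
By (7) and (13),
$$\sum_{s\ge0}I_{s+1}/t_s=4\sum_{s\ge1}(I_s-I_{s-1})/t_s\le4(V+\log\Lambda)\lesssim\ell .$$

*Step 6: The second bound in (6).* If $i\in A_s$, then
$$\operatorname{var}_s(h_i^+)\le\operatorname{var}_s(h_i)\le Nw_i^{s+1}\operatorname{var}_s(h_i).$$
These terms contribute at most $NV$.

If $i\notin A_s$, then $h_i'\le0$ with conditional probability at least $1/2$. Hence
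$$E_s\{(\sqrt{t_s}\,h_i-b)^+\}^2\le2E_s\Psi(D_{is}).$$
Splitting according to whether $\sqrt{t_s}\,h_i\le2b$ gives
$$t_s\operatorname{var}_s(h_i^+)\le E_s\big[t_sh_i^2\,1\{0<\sqrt{t_s}\,h_i\le2b\}\big]+8E_s\Psi(D_{is}).$$
The expression in square brackets sums over $s$ to at most $8b^2\,1\{h_i>0\}$. With (10), this shows that
$$\sum_{s\ge0}t_sR_s\le NV+8b^2N+656N\lesssim N\ell .$$

*Step 7: Chaining.* By Pinsker's inequality and the independence of the signs, $\sum_iE(E_s\varepsilon_i)^2\le2I_s$. By (6), $R_s\to0$, so $E_sh_i^+\to h_i^+$ in $L^2$. The constant $E_0h_i^+$ is uncorrelated with $\varepsilon_i$. Two applications of the Cauchy–Schwarz inequality therefore give
$$\begin{aligned}
E\sum_i\varepsilon_ih_i^+&=\sum_{s\ge0}E\sum_i(E_{s+1}\varepsilon_i)(E_{s+1}h_i^+-E_sh_i^+)\\
&\le\sum_{s\ge0}\sqrt{2I_{s+1}R_s}\\
&\le\Big(2\sum_{s\ge0}I_{s+1}/t_s\Big)^{1/2}\Big(\sum_{s\ge0}t_sR_s\Big)^{1/2}\lesssim\ell\sqrt N .
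\end{aligned}$$
∎

**Proof of Corollary 1** Reduce to a finite space and to the event that both samples have at least $\kappa n/2$ verified observations, as in the proof of Theorem 1. In the supremum defining the estimated upper endpoint, first replace $\mathcal F(\hat p)$ by $\mathcal F(p)$. The change is at most $\sup_h|U_{\hat p}(h)-U_p(h)|$, where $h=\int K(\cdot,x')F'(dx')$ and $F'\le2\hat p_X'/\kappa$. Conditionally on the second sample, Lemma 1(a) applies with $m=2$ and $\omega=2\hat p_X'$.

Next replace $\mathcal F(\hat p')$ by $\mathcal F(p')$, and apply the lemma to the second sample, with the transposed kernel and $\omega=p_X$. For the lower endpoint use $1-K$. ∎

**Proof of Corollary 2** Let $p_X$ be uniform on the vertices and let $K$ be the adjacency matrix. The quadratic form $T(F)$ is concave along any transfer of mass between two vertices, because $K$ is nonnegative and has zero diagonal. Its minimum over $F\le p_X/\kappa$ is therefore attained at a uniform distribution on $\kappa|\mathcal V|$ vertices. Thus
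$$\operatorname{dist}=\tfrac12\kappa^2\min\{T(F):F\le p_X/\kappa\}.$$
Estimate this by replacing $p_X$ with $\hat p_X$. Both sets of distributions are compact, convex and dominated by $(p_X+2\hat p_X)/\kappa$. The argument for (4) applies to them with $W$ in place of $U$, and Lemma 1(b) gives the error bound. Comparing the estimate with $(\epsilon_1+\epsilon_2)/2$ gives the test, by Markov's inequality. ∎
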